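# All Total Sobol' Indices of a Bounded Model at a Nearly Optimal Multifidelity Cost, Additive in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo estimates of the $d$ total Sobol' indices of a model use about $d$ runs per sample, and multifidelity Monte Carlo inherits this factor. We show that for bounded models with independent inputs the factor can be replaced by an additive term. Let the $k$th of $K$ models cost $w_k$ per run, let $\delta_k$ be a known bound on the uniform error of the next cheaper model (for $k=K$, on the output itself), and let $\Gamma=\max_k w_k\delta_k^2$. An adaptive method estimates every unnormalized total effect $T_j$ to within $\eta(T_j+\tau)$, with high probability, at expected cost $(\Gamma/\tau+w_1d)/\eta^2$ times a polylogarithmic factor. It assumes no smoothness, sparsity or low effective dimension. For $d\ge2$, $\eta\le1/8$ and $\tau\le\delta_1^2/8$, we prove that this cost is optimal in the worst case up to that factor, and that every design fixed in advance needs a cost of order $d\Gamma/(\eta^2\tau)$. When one surrogate is free, $d$ can be replaced by a weighted count of the inputs whose effect the surrogate gets wrong, and we prove a corresponding lower bound.

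## 1. Introduction

The total effect $T_j$ of an input measures the error made by freezing that input [23]. Dimension reduction is based on it, and for that purpose the small effects are the ones that matter. Freezing all inputs with $T_j\le\tau$ can cause a mean-squared error of order $d\tau$, so the threshold $\tau$ must shrink as the number $d$ of inputs grows. Ranking the remaining inputs calls for relative accuracy. We therefore ask for estimates satisfying

$$
|\hat T_j-T_j|\le\eta\,(T_j+\tau),\qquad j=1,\dots,d. \tag{1}
$$

The standard estimators [11, 22] perturb each input in turn at each sample point. For a model bounded by one they need on the order of $1/(\eta^2\tau)$ points in the worst case, and their cost is this number multiplied by $d$. Owen [17] studies the accuracy of such estimators at small indices. Lo Piano et al. [15] compare designs and move samples between inputs as the computation proceeds. Kernel estimators [6] use a single sample for all indices, but require smoothness of an order that grows with the dimension.

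Qian et al. [20] lower the price of a sample by using low-fidelity models as control variates; see also [14]. They divide the budget by $d+2$ and allocate it as one would for the mean [18], because an allocation tuned to each index depends on statistics that are hard to estimate. In their combustion example the method gains on the large total index, but does slightly worse than plain Monte Carlo on the small ones. Quaglino et al. [21] observe that the allocation for the mean need not suit the indices. The floodgate method [2] uses a number of high-fidelity runs independent of $d$, but its interval for $T_j$ does not shrink below the mean-squared error of the surrogate.

This paper determines the cost of (1) up to logarithmic factors. We assume independent inputs, a bounded model, and known uniform bounds on the surrogate errors. With the notation of the abstract, and for $d\ge2$, $\eta\le1/8$ and $\tau\le\delta_1^2/8$, the optimal worst-case cost is

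$$
\frac{1}{\eta^2}\Big(\frac{\Gamma}{\tau}+w_1d\Big)\ \text{ for adaptive methods},\qquad
\frac{1}{\eta^2}\cdot\frac{\Gamma}{\tau}\cdot d\ \text{ for designs fixed in advance}.
$$

Up to a factor depending on $K$, the quantity $\Gamma/(\eta^2\tau)$ is the usual multilevel budget [9] for estimating the mean to within $\eta\sqrt\tau$. All the total effects thus cost about as much as one mean, plus about $\eta^{-2}$ high-fidelity runs per input. The gain is present even with a single model: for $|f|\le1$, $\tau=1/(8d)$ and fixed $\eta$, the cost falls from quadratic to nearly linear in $d$. Inputs far below the threshold are charged much less than $\eta^{-2}$ runs. If a surrogate is free, so are the inputs that it describes well.

The method perturbs many inputs in one run. This is the principle of group screening, whose classical forms assume a low-order polynomial response with effects of known sign [3]. Groups of coordinates are also resampled in junta testing [4, 8], and in a recent test for whether the largest influence of a Boolean function is large or small [24]. Estimating every $T_j$ of an arbitrary model raises a further difficulty: changing one input may have a large effect that disappears as soon as any other input changes too. We resolve it by assigning each pair of neighboring points to the less stable of the two. This step is inspired by the orientation of edges by degree in sublinear graph algorithms [7]. We also sample each magnitude of effect at its own rate, as in multilevel Monte Carlo [9] and streaming algorithms [1, 10], and we use the surrogates as filters in the sense of [19].

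Section 2 fixes the setting. Section 3 constructs and analyzes the method, and section 4 proves the lower bounds. Section 5 gives an analytical example, and section 6 concludes.

## 2. Setting

### 2.1. Total effects

Let $Z=(Z(1),\dots,Z(d))$ have independent components, each with values in an arbitrary measurable space, and let $\mathcal I=\{1,\dots,d\}$. If $h$ is square-integrable with ANOVA decomposition $h=\sum_{u\subseteq\mathcal I}h_u$, its total effects are

$$
T_j(h)=\sum_{u\ni j}\operatorname{Var}[h_u].
$$

The map $h\mapsto\sqrt{T_j(h)}$ is a seminorm, bounded by the $L^2$ norm.

An *anchor* is a pair $\xi=(z,z')$ of independent copies of $Z$. For $S\subseteq\mathcal I$, let $\xi^S$ be obtained by exchanging $z(i)$ and $z'(i)$ for all $i\in S$, and write $\xi^j=\xi^{\{j\}}$. Each map $\xi\mapsto\xi^S$ is a measure-preserving involution. We write $h(\xi)$ for $h(z)$. Borrowing the term of Morris [16], we call

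$$
D_jh(\xi)=h(\xi)-h(\xi^j)
$$

an *elementary effect*. The standard pick-freeze identity [11] gives

$$
\mathbb E\big(h(\xi)-h(\xi^S)\big)^2=2\sum_{u\cap S\ne\emptyset}\operatorname{Var}[h_u]\le2\sum_{j\in S}T_j(h). \tag{2}
$$

In particular $T_j(h)=\frac12\mathbb E(D_jh)^2$. The estimator recommended in [20] is built from sample averages of $\frac12(D_jh)^2$.

### 2.2. Models and costs

There are $K\ge1$ models $f^{(1)},\dots,f^{(K)}$, with costs $w_1\ge\dots\ge w_K\ge0$ per run. The high-fidelity model is $f=f^{(1)}$, and $T_j=T_j(f)$. Put $f^{(K+1)}\equiv0$. We assume that numbers $0<\delta_1\le\dots\le\delta_K$ are known such that

$$
\sup|f-f^{(k+1)}|\le\delta_k,\qquad k=1,\dots,K. \tag{3}
$$

Thus $|f|\le\delta_K$ and $T_j\le\delta_K^2$. A constant may be subtracted from any model beforehand. We set $\delta_0=0$ and $\Gamma=\max_kw_k\delta_k^2$.

A method may choose the model and the input of each run using its own randomness and all earlier outputs. It is *nonadaptive* if the whole list of runs is chosen, possibly at random, before any output is seen. Its cost is the sum of the costs of its runs. Arithmetic and the sampling of inputs are not charged.

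Throughout, $\tau>0$, $\eta\in(0,1]$, and $\beta\in(0,1/2]$ is a failure probability. The letters $C$ and $c$ denote positive absolute constants, and

$$
\Lambda=\log\frac{4d}{\beta\eta}+\log\Big(1+\frac{\delta_K^2}{\tau}\Big). \tag{4}
$$

## 3. Adaptive multifidelity approach

Subsection 3.1 gives a search for the large elementary effects at one anchor. Subsection 3.2 turns it into an estimator, subsection 3.3 divides the work among the inputs, and subsection 3.4 treats a free surrogate.

### 3.1. Finding the large elementary effects

Fix a set of inputs $B\subseteq\mathcal I$, a magnitude $t>0$, a number $\gamma\in(0,1/2]$, and a model $h$ with $\sup|h-f|\le t/8$. Put

$$
\Sigma_B=\sum_{j\in B}T_j,\qquad M=\lceil\log_2(2d)\rceil\le d,\qquad m=\lceil64\log(3d/\gamma)\rceil .
$$

The method does not need to know $\Sigma_B$.

A *test of level $\ell$ at $\xi$* draws a set $S\subseteq B$ containing each element independently with probability $2^{-\ell}$, and evaluates $h(\xi^S)$. The test is *positive* if $|h(\xi^S)-h(\xi)|>3t/8$. Let $\pi_\ell(\xi)$ be the probability of this, given $\xi$.

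To *label* $\xi$, make $m$ independent tests at each level $\ell=1,\dots,M$. The label is one plus the largest level at which more than $m/16$ tests are positive, or $1$ if there is no such level. A large label indicates that $h$ is unstable at $\xi$ even when few inputs change.

**Search at an anchor $\xi$.**

1. Evaluate $h(\xi)$ and label $\xi$. Call the label $\lambda$.
2. If $\lambda=M+1$, let $\mathcal C=B$. Otherwise make $m2^\lambda$ new tests of level $\lambda$, and let $\mathcal C$ consist of the inputs that occur in at least $m/2$ positive tests. If $|\mathcal C|>8\cdot2^\lambda$, replace $\mathcal C$ by the empty set.
3. Evaluate $h(\xi^j)$ for $j\in\mathcal C$, and let $\mathcal F=\{j\in\mathcal C:|D_jh(\xi)|>3t/4\}$.
4. For each $j\in\mathcal F$, evaluate $D_jf(\xi)$ and label $\xi^j$ with new random tests. Call this label $\lambda_j$. Set $\omega_j=1$, $1/2$ or $0$ according as $\lambda>\lambda_j$, $\lambda=\lambda_j$ or $\lambda<\lambda_j$.

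For the analysis, we draw the random sets used to label every $\xi^j$ in advance. Then $\lambda_j$ and $\omega_j$ are defined for all $j\in B$, although they are computed only for $j\in\mathcal F$.

**Lemma 3.1.** *The search has the following properties for each $j\in B$.*

(i) *If $G\ge0$ is measurable and $G(\xi^j)=G(\xi)$, then $\mathbb E[\omega_jG(\xi)]=\frac12\mathbb E[G(\xi)]$.*

(ii) *If $|D_jf(\xi)|>t$, then $\mathbb P(\omega_j>0,\ j\notin\mathcal F\mid\xi)\le\gamma$.*

(iii) *The expected number of runs of $h$ is at most $CMm(1+\Sigma_B/t^2)$. The expected number of additional runs of $f$ is at most $16\Sigma_B/t^2$.*

*Proof.* (i) Given $\xi$, the labels $\lambda$ and $\lambda_j$ are produced independently by the same procedure, applied at $\xi$ and at $\xi^j$. Hence $(\xi,\lambda,\lambda_j)$ and $(\xi^j,\lambda_j,\lambda)$ have the same law. This exchange preserves $G$ and replaces $\omega_j$ by $1-\omega_j$.

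(ii) Fix $\xi$. We use two Chernoff bounds for a binomial variable $X$. If $\mathbb EX\ge\mu$, then $\mathbb P(X\le(1-\theta)\mu)\le e^{-\theta^2\mu/2}$ for $0<\theta<1$. If $\mathbb EX\le\mu$, then $\mathbb P(X\ge2\mu)\le e^{-\mu/3}$.

Call the label of a point *sound* if $\pi_\ell\le1/8$ at that point for every level $\ell\le M$ that is at least the label. By the first bound, a label is unsound with probability at most $Me^{-m/64}$.

Condition on sound labels with $\lambda_j\le\lambda$. We have $|D_jh(\xi)|>3t/4$, so it suffices to show that $j\in\mathcal C$. This is certain if $\lambda=M+1$. Otherwise let $q=2^{-\lambda}\le1/2$ and $\pi=\pi_\lambda(\xi)\le1/8$. Let $\pi^{(i)}$ be the probability that a test of level $\lambda$ at $\xi$ is positive, given $i\in S$.

Given $j\in S$, the set $S\setminus\{j\}$ has the law of a test set conditioned to omit $j$, and $\xi^S=(\xi^j)^{S\setminus\{j\}}$. Since $\lambda_j\le\lambda$ and $\lambda_j$ is sound,

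$$
\mathbb P\big(|h(\xi^S)-h(\xi^j)|>3t/8\ \big|\ j\in S\big)\le\frac{\pi_\lambda(\xi^j)}{1-q}\le\frac14 .
$$

Outside this event, the triangle inequality gives $|h(\xi^S)-h(\xi)|>3t/8$. Therefore $\pi^{(j)}\ge3/4$.

Next we bound the number of competing inputs. The variables $(\mathbf 1_{i\in S}-q)/\sqrt{q(1-q)}$, $i\in B$, are orthonormal. Bessel's inequality, applied to the indicator of a positive test, gives

$$
\frac{q}{1-q}\sum_{i\in B}(\pi^{(i)}-\pi)^2\le\pi\le\frac18 .
$$

Hence at most $8/q$ inputs have $\pi^{(i)}>1/4$.

In step 2, the number of positive tests containing $i$ is binomial with mean $m\pi^{(i)}$. For $i=j$ it falls below $m/2$ with probability at most $e^{-m/24}$. If $\pi^{(i)}\le1/4$, it reaches $m/2$ with probability at most $e^{-m/12}$. So, except with probability $de^{-m/24}$, the list contains $j$, has at most $8/q$ elements, and is retained. The total failure probability is at most $(2M+d)e^{-m/64}\le\gamma$.

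(iii) A positive test implies $|f(\xi^S)-f(\xi)|>t/8$. By (2) and Markov's inequality,

$$
\mathbb E\pi_\ell(\xi)\le128\cdot2^{-\ell}\,\Sigma_B/t^2 .
$$

A second application of Markov's inequality gives $\mathbb P(\lambda=\ell+1)\le16\,\mathbb E\pi_\ell(\xi)$. Therefore

$$
\mathbb E\,2^\lambda\le2+4096\,M\,\Sigma_B/t^2 . \tag{5}
$$

Step 1 uses $1+Mm$ runs of $h$, and steps 2 and 3 use at most $(m+8)2^\lambda$. If $j\in\mathcal F$, then $|D_jf|>t/2$, so $\mathbb E|\mathcal F|\le8\Sigma_B/t^2$. Step 4 uses $Mm|\mathcal F|$ runs of $h$ and at most $2|\mathcal F|$ runs of $f$. Together with (5), these counts prove the claim. ∎

### 3.2. Estimation to a fixed tolerance

Large elementary effects require many anchors, but a crude model can detect them. Small effects require an accurate model, but few anchors. The next result balances the two.

**Proposition 3.2.** *Assume (3). Let $B\subseteq\mathcal I$, $0<\varepsilon\le\delta_K$ and $L=\log(4d\delta_K/(\beta\varepsilon))$. There are estimates $\hat T_j\ge0$ such that, with probability at least $1-\beta$,*

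$$
\Big|\sqrt{\hat T_j}-\sqrt{T_j}\Big|\le\varepsilon\qquad\text{for all }j\in B.
$$

*Their expected cost is at most $CL^4(\Gamma+w_1\Sigma_B)/\varepsilon^2$.*

*Proof.* Let $t_i=2^{1-i}\delta_K$ for $i=1,\dots,J$, where $J$ is the first index with $t_J\le\varepsilon/2$. Then $t_J>\varepsilon/4$. Let $k(i)$ be the largest $k\le K$ with $\delta_{k-1}\le t_i/8$, and put $h_i=f^{(k(i))}$. Either $\delta_{k(i)}>t_i/8$, or $k(i)=K$ and $t_i\le\delta_K$. In both cases

$$
\sup|h_i-f|\le t_i/8,\qquad w_{k(i)}t_i^2\le64\,\Gamma. \tag{6}
$$

For each $i$, run the search with $t=t_i$, $h=h_i$ and $\gamma=\varepsilon^2/(16\delta_K^2)$ at $n_i=\lceil32Lt_i^2/\varepsilon^2\rceil$ new independent anchors. Define

$$
\hat T_j=\sum_{i=1}^J\frac1{n_i}\sum_{\text{anchors }\xi\text{ for }t_i}\omega_j\,(D_jf(\xi))^2\,\mathbf 1\{j\in\mathcal F,\ t_i<|D_jf(\xi)|\le2t_i\}. \tag{7}
$$

Recall that $|D_jf|\le2t_1$. Without the condition $j\in\mathcal F$, Lemma 3.1(i) would give the expectation

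$$
\tfrac12\mathbb E\big[(D_jf)^2\mathbf 1\{|D_jf|>t_J\}\big]\in[T_j-\varepsilon^2/8,\ T_j].
$$

By Lemma 3.1(ii), that condition lowers the expectation by at most $\gamma\,\mathbb E(D_jf)^2\le\varepsilon^2/8$. Hence $0\le T_j-\mathbb E\hat T_j\le\varepsilon^2/4$.

The summands of (7), including their factors $1/n_i$, are independent and lie in $[0,b]$ with $b=\varepsilon^2/(8L)$. Their variances therefore sum to at most $bT_j$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,

$$
|\hat T_j-T_j|\le\sqrt{2bT_jL}+\tfrac23bL+\tfrac14\varepsilon^2=\tfrac12\varepsilon\sqrt{T_j}+\tfrac13\varepsilon^2 .
$$

If the two square roots differed by more than $\varepsilon$, then $|\hat T_j-T_j|$ would exceed $\varepsilon\max(\sqrt{T_j},\varepsilon)$, contradicting this bound. A union bound over $j$ proves the accuracy claim.

Finally, $n_i\le64Lt_i^2/\varepsilon^2$. By Lemma 3.1(iii) and (6), each magnitude $t_i$ has expected cost at most $CLMm(\Gamma+w_1\Sigma_B)/\varepsilon^2$. Each of $J$, $M$ and $m$ is at most $CL$. ∎

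### 3.3. Model management

Proposition 3.2 charges each input in proportion to $T_j/\varepsilon^2$. We now lower $\varepsilon$ gradually and remove an input from $B$ as soon as it is resolved. No input then remains in $B$ long enough for its charge to exceed a constant times $\eta^{-2}$. We allow a separate threshold $\sigma_j$ for each input, for use in subsection 3.4.

**Theorem 3.3.** *Assume independent inputs and (3). Let $B\subseteq\mathcal I$, let numbers $\sigma_j\ge\tau$ be given, and put $y_j=T_j/(T_j+\sigma_j)$. There is a method whose estimates are nonnegative and, with probability at least $1-\beta$, satisfy $|\hat T_j-T_j|\le\eta(T_j+\sigma_j)$ for all $j\in B$. Its expected cost is at most*

$$
\frac{C\Lambda^4}{\eta^2}\Big(\frac\Gamma\tau+w_1\sum_{j\in B}y_j(y_j+\eta)\Big). \tag{8}
$$

*In particular, (1) can be achieved with probability at least $1-\beta$ at expected cost at most $C\Lambda^4(\Gamma/\tau+w_1d)/\eta^2$.*

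*Proof.* The method proceeds in stages $i=0,1,\dots$ with tolerances $\varepsilon_i=2^{-i}\delta_K$. All inputs in $B$ are initially active. Stage $0$ makes no runs and sets $u_j=0$, which is within $\varepsilon_0$ of $\sqrt{T_j}$. Stage $i\ge1$ applies Proposition 3.2 to the active set $B_i$, with tolerance $\varepsilon_i$ and new samples, and sets $u_j$ to the square root of the resulting estimate. After each stage, put

$$
T_j^-=(u_j-\varepsilon_i)_+^2,\qquad T_j^+=(u_j+\varepsilon_i)^2 .
$$

If $T_j^+-T_j^-\le\eta(T_j^-+\sigma_j)$, retire input $j$ with the output $u_j^2$. This output has the required accuracy whenever $T_j\in[T_j^-,T_j^+]$.

We claim that $j$ retires if some $x\in[T_j^-,T_j^+]$ satisfies

$$
\varepsilon_i^2\le e_j(x):=\frac{\alpha^2}{256(x+\alpha)},\qquad\text{where }\alpha=\eta(x+\sigma_j). \tag{9}
$$

Indeed, (9) gives

$$
T_j^+-T_j^-\le4\varepsilon_i(\sqrt x+\varepsilon_i)\le\alpha/4+\alpha/64\le\alpha/2,
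$$

while $\eta(T_j^-+\sigma_j)\ge\alpha-(T_j^+-T_j^-)\ge\alpha/2$.

For every $x\ge0$ we have $e_j(x)\ge\eta^2\sigma_j/512$. Thus, whatever the outputs, input $j$ retires by the first stage with $\varepsilon_i^2\le\eta^2\sigma_j/512$. There are at most $C\Lambda$ stages. Divide the failure probability

$$
\beta_0=\frac{\beta\eta\tau}{\tau+\delta_K^2}
$$

equally among them. Then $L\le C\Lambda$ at every stage. With probability at least $1-\beta_0$, all the intervals contain the true values, which proves the accuracy claim.

By Proposition 3.2, applied conditionally on the earlier stages, the expected cost is at most

$$
C\Lambda^4\Big(\frac{\Gamma}{\eta^2\tau}+w_1\sum_{j\in B}T_j\,\mathbb EQ_j\Big),\qquad Q_j=\sum_{i\ge1:\ j\in B_i}\varepsilon_i^{-2}.
$$

If all the intervals are correct, $j\in B_i$ implies $\varepsilon_{i-1}^2>e_j(T_j)$, and so $Q_j\le6/e_j(T_j)$. In every case $Q_j\le C/(\eta^2\sigma_j)$. Since $T_j\le\delta_K^2$ and $\sigma_j\ge\tau$,

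$$
\frac{\beta_0}{\eta^2\sigma_j}\le\frac1{\eta(T_j+\sigma_j)}\le\frac1{e_j(T_j)} .
$$

Hence $\mathbb EQ_j\le C/e_j(T_j)$. The identity $T_j/e_j(T_j)=256\,y_j(y_j+\eta)/\eta^2$ gives (8). For the last statement, take $B=\mathcal I$ and $\sigma_j=\tau$. ∎

The method uses no correlations, fourth moments or control variate coefficients. Every term of (7) is an elementary effect of $f$ itself, so sensitivities that are present only in a surrogate cannot spoil the guarantee.

*Remark (normalized indices).* The variance $V$ of $f$ is the total effect of $Z$ regarded as a single input. Theorem 3.3 with $d=1$ therefore estimates it at cost $C\Lambda^4(\Gamma/\tau+w_1)/\eta^2$. If $\tau\le V$ and $\eta\le1/4$, the two guarantees together give $|\hat T_j/\hat V-T_j/V|\le6\eta(T_j+\tau)/V$.

*Remark (unbounded models).* Clip each difference $r_k=f^{(k)}-f^{(k+1)}$ to $[-\kappa_k,\kappa_k]$, and rebuild the models by summing the clipped differences. The new models satisfy (3) with $\delta_k=\kappa_1+\dots+\kappa_k$ and have costs $w_k+\dots+w_K$. Each $\sqrt{T_j}$ changes by at most $\sum_k\|(|r_k|-\kappa_k)_+\|_{L^2}$. If the differences have exponential tails, this is below $\eta\sqrt\tau$ once each $\kappa_k$ is a logarithmic multiple of the tail scale of $r_k$.

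### 3.4. A free surrogate

Suppose that $K=2$ and that the surrogate $g=f^{(2)}$ is so cheap that only runs of $f$ are counted. We regard its total effects as known, as they are for a polynomial chaos expansion. Write $r=f-g$ and

$$
a_j=T_j(g),\qquad b_j=T_j(r),\qquad x_j=\frac{b_j}{T_j+b_j+\tau}\in[0,1]. \tag{10}
$$

The number $x_j$ is small when the elementary effects of $g$ for input $j$ are close in mean square to those of $f$, relative to $T_j+\tau$.

**Theorem 3.4.** *Assume independent inputs and (3), with $K=2$, $w_1=1$, $w_2=0$, known $a_1,\dots,a_d$, and $\delta_1^2\ge\eta^2\tau$. Then (1) can be achieved with probability at least $1-\beta$ using, in expectation, at most*

$$
\frac{C\Lambda^4}{\eta^2}\Big(\frac{\delta_1^2}{\tau}+\sum_{j=1}^dx_j(x_j+\eta)\Big) \tag{11}
$$

*runs of $f$. The method does not need to know the $x_j$.*

*Proof.* Since $D_jg(\xi^j)=-D_jg(\xi)$, expanding the square gives

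$$
T_j=a_j+c_j+b_j,\qquad c_j=2\,\mathbb E[r(\xi)D_jg(\xi)].
$$

Expansions of this kind underlie [2, 12], where the last term is bounded. Here we estimate it. Let $\eta_0=\eta/27$ and $W_j=T_j+b_j+\tau$. The seminorm property gives $a_j\le2T_j+2b_j$ and $T_j\le2a_j+2b_j$, so

$$
W_j/3\le a_j+b_j+\tau\le3W_j. \tag{12}
$$

First we estimate $c_j$. One run of $f$ supplies a sample of $2r(\xi)D_jg(\xi)$ for every $j$, with variance at most $8\delta_1^2a_j$. By Chebyshev's inequality, the mean of $\lceil8\delta_1^2/(\eta_0^2\tau)\rceil$ samples has error at most $2\eta_0\sqrt{a_j\tau}\le\eta_0(a_j+\tau)$ with probability at least $3/4$. Let $\hat c_j$ be the median of $C\Lambda$ independent means. Then the same error bound holds for all $j$, except with probability $\beta\eta^2/(4d)$.

Next, apply Theorem 3.3 to the single model $r$, with accuracy $\eta_0$, thresholds $\sigma_j=a_j+\tau$ and failure probability $\beta\eta^2/(4d)$. It yields estimates with $|\hat b_j-b_j|\le\eta_0(a_j+b_j+\tau)$. By (12), the numbers $y_j$ in that theorem are at most $3x_j$. Both steps therefore fit within (11).

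Put $\tilde T_j=a_j+\hat c_j+\hat b_j$ and $B=\{j:\tilde T_j+\tau<\hat b_j\}$. If both steps succeed, then $|\tilde T_j-T_j|\le6\eta_0W_j$ and $|\hat b_j-b_j|\le3\eta_0W_j$. Consequently

$$
\big|(\tilde T_j+\tau-\hat b_j)-(1-2x_j)W_j\big|\le W_j/3 .
$$

For $j\notin B$ this gives $x_j\le2/3$, so $W_j\le3(T_j+\tau)$ and $\tilde T_j$ satisfies (1). For $j\in B$ it gives $x_j>1/3$. Allowing for failure,

$$
\mathbb E|B|\le9\sum_jx_j^2+\eta^2\le9\sum_jx_j^2+\delta_1^2/\tau .
$$

Finally, apply Theorem 3.3 to $f$ on the set $B$, with both models, thresholds $\tau$ and failure probability $\beta/2$. Here $\Gamma=\delta_1^2$. The expected cost is at most $C\Lambda^4(\delta_1^2/\tau+\mathbb E|B|)/\eta^2$, which is within (11). ∎

## 4. Lower bounds

In this section the inputs are uniform on $[0,1]^d$, with $d\ge2$ and $\eta\le1/8$. We reduce sensitivity analysis to estimating the biases of coins. The first lemma is the standard change-of-measure argument for bandits [13].

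**Lemma 4.1.** *A randomized procedure makes a bounded number of adaptively chosen tosses of coins. Under $\mathbb P_0$ their head probabilities are $p_1,p_2,\dots$. Under $\mathbb P_j$, the value $p_j$ is replaced by $p_j'\in(p_j,1/2]$. Suppose that an event determined by the procedure has probability at least $3/5$ under $\mathbb P_0$ and at most $2/5$ under $\mathbb P_j$. Then the number $N_j$ of tosses of coin $j$ satisfies*

$$
\mathbb E_0N_j\ge\frac{p_j'}{25\,(p_j'-p_j)^2}.
$$

*Proof.* Write $\mathrm{kl}$ for the relative entropy of Bernoulli laws. The chain rule and the data processing inequality give

$$
\mathbb E_0N_j\cdot\mathrm{kl}(p_j,p_j')\ge\mathrm{kl}(3/5,2/5)>2/25.
$$

Also $\mathrm{kl}(p,p')\le(p'-p)^2/(p'(1-p'))\le2(p'-p)^2/p'$. ∎

Our hard models attach a random function of a random set of inputs to each cell of one input. Similar functions are used for nonadaptive junta testing in [5].

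For $j<d$, let $\chi_j,\psi_j\in\{-1,1\}$ encode the first and second binary digits of $z(j)$. Divide the range of $z(d)$ into $N$ equal cells. Independently for each cell $v$, draw a set $S_v\subseteq\{1,\dots,d-1\}$ containing each $j$ independently with probability $p_j$. Then draw a uniformly random function $H_v:\{-1,1\}^{S_v}\to\{-1,1\}$. For an amplitude $\delta>0$, define

$$
r(z)=\delta\,H_v\big((\chi_j)_{j\in S_v}\big)\qquad\text{when }z(d)\text{ lies in cell }v. \tag{13}
$$

For $j<d$, the ratio $T_j(r)/\delta^2$ is the average over the cells of the probability that changing $\chi_j$ changes $H_v$. These probabilities are independent and identically distributed with mean $p_j/2$. Hence $T_j(r)\to\delta^2p_j/2$ in probability as $N\to\infty$, and $T_j(r)=0$ if $p_j=0$.

**Lemma 4.2.** *Any adaptive sequence of runs of the random model (13) can be simulated from independent fair signs and at most $Nd$ tosses of coins with head probabilities $p_1,\dots,p_{d-1}$, in such a way that each run produces at most one head.*

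*Proof.* Decide whether $j\in S_v$ by tossing coin $j$ when this information is first needed. For each cell, keep the set $P$ of inputs known to lie in $S_v$, and a list of sign vectors with their outputs. The listed vectors will have pairwise distinct restrictions to $P$.

Consider a run in this cell with sign vector $\chi$. If no listed vector agrees with $\chi$ on $P$, then its restriction to $S_v$ is new. Return $\delta$ times a new fair sign and add $\chi$ to the list.

Otherwise exactly one listed vector $\chi^*$ agrees with $\chi$ on $P$. Go through the undecided coordinates at which $\chi$ and $\chi^*$ differ, tossing their coins until a head appears. If none appears, the two vectors agree on $S_v$, and we return the output of $\chi^*$. If a head appears at $j$, add $j$ to $P$. Now $\chi$ differs on $P$ from every listed vector, so we return a new output and list $\chi$.

Given $S_v$, the values of $H_v$ at distinct arguments are independent fair signs. The simulation therefore has the correct law. ∎

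We use the following observation three times. Suppose that, as $N\to\infty$, $T_j$ tends in probability to $T$ under $\mathbb P_0$ and to $T+\alpha$ under $\mathbb P_j$, where $\alpha\ge4\eta(T+\tau)$. In the limit, an estimate satisfying (1) is at most $T+\alpha/4$ in the first case and at least $T+5\alpha/8$ in the second. So a method that achieves (1) with probability at least $2/3$ on each realization satisfies

$$
\mathbb P_0(\hat T_j\le T+\alpha/2)\ge\tfrac23-o(1),\qquad
\mathbb P_j(\hat T_j\le T+\alpha/2)\le\tfrac13+o(1). \tag{14}
$$

The next theorem shows that the sums over inputs in (8) and (11) are necessary for any prescribed sizes of the effects, subject to one size condition.

**Theorem 4.3.** *Let $d\ge2$ and $\eta\le1/8$. For $j<d$, let $a_j,b_j\ge0$ be any numbers with*

$$
b_j+\alpha_j\le\delta_1^2/4,\qquad\text{where }\alpha_j=4\eta(a_j+b_j+\tau).
$$

*Let $g=\sum_{j<d}\sqrt{a_j}\,\psi_j$, so that $T_j(g)=a_j$. Suppose that a method knows $g$ and achieves (1) with probability at least $2/3$ whenever $\sup|f-g|\le\delta_1$. Then there is such an $f$, with $b_j/2\le T_j(f-g)\le2b_j$ for all $j<d$, on which the expected number of runs of $f$ is at least*

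$$
\frac c{\eta^2}\sum_{j<d}x_j(x_j+\eta),
$$

*where $x_j$ is computed from $f$ and $g$ as in (10).*

*Proof.* Let $n$ be the supremum of the expected number of runs over the models $f$ described in the conclusion. We may assume $n<\infty$. Abort the method if it asks for more than $20n$ runs.

Take $f=g+r$, where $r$ is given by (13) with $\delta=\delta_1$ and

$$
p_j=2b_j/\delta_1^2,\qquad p_j'=2(b_j+\alpha_j)/\delta_1^2\le1/2 .
$$

Since $\psi_j$ and $\chi_j$ are independent, $T_j(f)=a_j+T_j(r)$. Thus (14) holds with $T=a_j+b_j$ and $\alpha=\alpha_j$.

Under $\mathbb P_0$, the method is aborted with probability at most $1/20+o(1)$. For large $N$, the event that it is not aborted and returns $\hat T_j\le T+\alpha/2$ therefore satisfies the hypothesis of Lemma 4.1. The expected number of heads is $\sum_jp_j\mathbb E_0N_j$. By Lemma 4.2,

$$
20n\ge\sum_{j<d}p_j\,\mathbb E_0N_j\ge\sum_{j<d}\frac{b_j(b_j+\alpha_j)}{25\,\alpha_j^2}=\sum_{j<d}\frac{\bar x_j(\bar x_j+4\eta)}{400\,\eta^2},
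$$

where $\bar x_j=b_j/(a_j+b_j+\tau)$. By (12), applied to the effects of $f$ and $g$, every $f$ in the class has $x_j\le6\bar x_j$. Choose one whose expected number of runs is at least $n/2$. ∎

With all $a_j=0$ we have $g=0$ and $x_j\ge\frac12T_j/(T_j+\tau)$, which gives the sum in (8) for $\sigma_j=\tau$.

Call a method *valid* if it achieves (1) with probability at least $2/3$ for all models satisfying (3).

**Theorem 4.4.** *Let $d\ge2$, $\eta\le1/8$ and $\tau\le\delta_1^2/8$.*

(a) *Every valid method has worst-case expected cost at least $c\,(\Gamma/\tau+w_1d)/\eta^2$.*

(b) *Every valid nonadaptive method has expected cost at least $c\,d\,\Gamma/(\eta^2\tau)$.*

*Proof.* Let all surrogates be zero, and apply Theorem 4.3 with $a_j=0$ and $b_j=\tau$. This gives the lower bound $c\,w_1d/\eta^2$.

For the remaining bounds, choose $k$ with $w_k\delta_k^2=\Gamma$ and put $\delta=\delta_k$. Given $f$ with $|f|\le\delta$, let models $1,\dots,k$ equal $f$ and let the others be zero. Then (3) holds, and every run that reveals a value of $f$ costs at least $w_k$.

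(a) Divide the range of $z(d)$ into $N$ equal cells, and switch each on independently with probability $p=\tau/\delta^2$. On a cell that is on, let $f$ equal $\delta$ on the left half and $-\delta$ on the right half. Elsewhere let $f=0$. Then $T_d\to\tau$. Under the alternative $p'=(1+8\eta)p$, statement (14) holds with $T=\tau$ and $\alpha=8\eta\tau$.

Each run requires at most one toss. Let $n$ be the worst-case expected number of runs of models $1,\dots,k$, and abort after $20n$ of them as before. Lemma 4.1 gives $20n\ge\delta^2/(1600\,\eta^2\tau)$. The worst-case cost is thus at least $c\,\Gamma/(\eta^2\tau)$. Averaging this bound with the first one proves (a).

(b) Divide the range of $z(d)$ into $R=\lfloor\delta^2/(8\tau)\rfloor\ge1$ equal blocks, and choose one uniformly at random. On that block, let $f$ be the model (13) with $N$ cells and all $p_j=1/4$. Elsewhere let $f=0$. For $j<d$ we have $T_j\to T=\delta^2/(8R)\ge\tau$. With $p_j'=(1+8\eta)/4$, statement (14) holds with $\alpha=8\eta T$.

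Treat the choice of block as part of the simulator's own randomness. By Lemmas 4.1 and 4.2, the expected number of runs of models $1,\dots,k$ inside the block is at least $(d-1)/(1600\,\eta^2)$. The design is independent of the block, so the expected total number of such runs is $R$ times the expected number inside it. Since $R\ge\delta^2/(16\tau)$, part (b) follows. ∎

The hard model in part (a) has mean square close to $\tau$ however large $\delta_k$ is. The uniform bounds in (3) therefore cannot be replaced by mean-square bounds alone.

*Remark (part (b) is sharp up to logarithms).* Use $t_i$ and $h_i$ from Proposition 3.2, and set $t_0=2\delta_K$, $\Phi_0=0$ and $\Phi_i=(|D_jh_i|-t_i/4)_+^2$. Then $0\le(D_jf)^2-\Phi_i\le t_i|D_jf|$. Estimate each $\frac12\mathbb E[\Phi_i-\Phi_{i-1}]$ from $\lceil Jt_i^2/\varepsilon^2\rceil$ independent anchors, perturbing every input in turn. The sum estimates $T_j$ with mean-squared error at most $C\varepsilon^2T_j$. By (6), its cost is at most $CJ^2d\Gamma/\varepsilon^2$. Taking $\varepsilon=c\eta\sqrt\tau$ and medians of $C\Lambda$ repetitions achieves (1) nonadaptively at cost $C\Lambda^3d\Gamma/(\eta^2\tau)$.

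## 5. Analytical example

The standard estimator incurs the product cost even on a very simple model. Consider a system that fails when any of its $d\ge4$ components fails:

$$
f(z)=\mathbf 1\{z(j)\le p_j\text{ for some }j\},\qquad \frac1{2d}\le p_j\le\frac1d,
$$

with uniform inputs. Its total effects are $T_j=p_j\prod_i(1-p_i)$, and they lie in $[1/(8d),1/d]$.

An elementary effect is nonzero with probability $2T_j$. The average of $n$ samples of $\frac12(D_jf)^2$ therefore has relative variance

$$
\frac{1-2T_j}{2nT_j}\ge\frac d{4n}.
$$

Reaching a relative root mean-squared error $\eta$ for all inputs takes at least $d^2/(4\eta^2)$ runs. Theorem 3.3, with $K=1$ and $\tau=1/(8d)$, treats $f$ as a black box and attains relative error $2\eta$ for all inputs with $O(\Lambda^4d/\eta^2)$ expected runs.

Now add an input that $f$ ignores, and a surrogate that depends on it. For this input, the control variate estimator of [20] is a multiple of the difference of two surrogate averages. It has mean zero and, in general, positive variance, whereas plain Monte Carlo returns zero exactly. This is one way in which a surrogate can harm the estimate of a small index. The estimator of Theorem 3.3 also returns zero exactly, and the input contributes nothing to the sum in (8).

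## 6. Conclusions

For bounded models with independent inputs and uniform bounds on the surrogate errors, we have determined up to logarithms the worst-case cost of estimating all total effects to the accuracy (1), in the regime $d\ge2$, $\eta\le1/8$, $\tau\le\delta_1^2/8$. A design fixed in advance must pay a factor of order $d$, as the budget rule of [20] does. An adaptive method pays once for locating the large elementary effects, mostly with cheap models when these are available, and then about $\eta^{-2}$ high-fidelity runs for each relevant input. With a free surrogate, the second charge falls mainly on the inputs that the surrogate describes poorly.

These are complexity results. The constants and the factor $\Lambda^4$ have not been optimized, and we claim no gain for problems with a handful of inputs. The estimators satisfy a finite-sample guarantee but are not exactly unbiased. The lower bounds use rough models and do not exclude cheaper methods under smoothness assumptions. The exact logarithmic factors remain open, as does the optimal analogue of Theorem 3.4 for a surrogate of positive cost.
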